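\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\train}{\mathsf{Train}}
\newcommand{\test}{\mathsf{Test}}
\newcommand{\loss}{\mathsf{Loss}}
\newcommand{\risk}{\mathsf{Risk}}
\newcommand{\cost}{\mathsf{Cost}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\defect}{\mathsf{Def}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\hth}{\widehat{\theta}}
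\newcommand{\hz}{\widehat{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large Memorize or Be Improved: a Prior-Free Law of Memorization in\\[2pt]
High Dimensional Regression and Classification}\\[.4cm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We show that the necessity of memorization in high dimensions does not rest on a
prior, on squared training loss, or on unlimited computation. For $n$ noisy
observations of an index model in dimension $d\asymp n$, we construct a single
polynomial-time procedure that calls an arbitrary estimator as a black box. It
never increases the risk by more than $o(1)$, and it decreases the risk at every
parameter where the estimator fails to memorize its labels according to an explicit
formula. In linear regression with noise variance $\sigma^2$, the formula implies
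that training error times test error equals $\sigma^4$. The improvement available
otherwise is at least the cost of not fitting that Cheng, Duchi and Kuditipudi
computed for a Gaussian prior. For halfspaces with labels flipped at rate $\eta$, a
classifier with clean error $\epsilon$ that cannot be improved has training error
$\eta^{1/\cos^2(\pi\epsilon)+o(1)}$. The results apply to the best polynomial-time
learners, even when the Bayes estimator has no need to memorize.
\end{abstract}

\section{Introduction}

Models that fit noisy labels far below the noise level often predict
well~\cite{Zhang,Bartlett}. Cheng, Duchi and Kuditipudi~\cite{CDK} asked whether
good models \emph{have} to do this. In overparameterized linear regression with a
Gaussian prior and noise variance $\sigma^2$, they proved that they do: optimal
prediction requires training error of order $\sigma^4$, and larger training error
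has a cost that can be computed exactly.

This answer measures each estimator against a posterior mean, so it may be a fact
about the prior rather than about learning. Indeed, Cheng and Barber~\cite{CB}
exhibit structured priors under which the posterior mean does not fit far below the
noise level. For structured priors the posterior mean may also be intractable, in
which case its behavior says little about the algorithms one can run. And an actual
problem has one fixed parameter and no prior at all. Can anything be said about the
memorization of a given algorithm at a given parameter?

We show that it is determined exactly, unless the algorithm can be improved by a
generic method. We construct a polynomial-time transformation $A\mapsto A^+$ of
estimators that uses $A$ only as a black box and knows nothing about the parameter
$\theta$. The estimator $A^+$ is asymptotically no worse than $A$ anywhere. At every
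$\theta$ where it is not strictly better, the fitted values of $A$ satisfy
\begin{equation}\label{eq:intro}
 \text{fitted value at } x_i\;\approx\;\E[Z\mid Y=y_i],\qquad
 Z\sim\normal(\text{leave-one-out prediction at }x_i,\;R).
\end{equation}
Here $R$ is the squared error of $A$, and $Y$ is generated from $Z$ by the label
noise (Theorem~\ref{thm:law}). We require no smoothness, stability or symmetry of
$A$. The structure of $\theta$ and the computing power of $A$ enter only through
$R$.

In linear regression, \eqref{eq:intro} gives $\train\cdot\test\approx\sigma^4$. We
also find how much is lost by leaving this curve: the formula of~\cite{CDK}, with a
matched signal strength, is a sharp lower bound at every $\theta$
(Theorem~\ref{thm:reg}). Thus any class of learners that cannot make its error
small, whether for statistical or computational reasons, must memorize to do its
best (Corollary~\ref{cor:class}). No bound depends on the condition number of the
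covariance. Finally, \eqref{eq:intro} gives the training error of a linear
classifier that cannot be improved as an explicit function of its test error
(Theorem~\ref{thm:class}). The dependence on the condition number and the case of
binary classification were both left open in~\cite{CDK}.

\subsection{Related work}

Feldman~\cite{Feldman} began the study of necessary memorization, using a prior on
long-tailed distributions. He measured memorization by the change in the prediction
at a point when that point is removed, which is the quantity that \eqref{eq:intro}
evaluates. Brown et al.~\cite{Brown} and Attias et al.~\cite{Attias} construct
problems in which accurate learners must retain information about their samples.
Ghosh and Belkin~\cite{GB} prove distribution-free bounds in the other direction, on
the cost of fitting too well.

The closest results are those of \cite{CDK} and \cite{CB}. The latter places the
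training error of the posterior mean between $\sigma^4/(\mathsf V+\sigma^2)$ and
$\sigma^4/(\mathsf J^{-1}+\sigma^2)$, where $\mathsf V$ and $\mathsf J$ are variance
and Fisher information parameters of the prior. It then bounds the cost for other
estimators by a Pythagorean identity. That work allows any fixed design, whereas we
use the random design of~\cite{CDK}. Both papers treat squared loss and compare with
the Bayes estimator.

The form of \eqref{eq:intro} is familiar from the cavity method and from message
passing for posterior means under product priors~\cite{OW,Barbier}. Convex
M-estimators obey analogous formulae with a proximal map in place of the conditional
mean~\cite{ElKaroui,Bellec}, and the two can agree when the loss is chosen
optimally~\cite{AG}. These derivations use the form of the estimator. Our
contribution is to derive \eqref{eq:intro} for a black box at a fixed parameter.

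The proof borrows three ideas. Hiding a few artificial samples among real ones is
the shuffling method of sample amplification~\cite{Axelrod1,Axelrod2}. That a
predictor which cannot be improved by post-processing is calibrated, and that
repeated improvement must stop, underlies multicalibration~\cite{HKRR,BGHN}. Finding
a hidden direction by querying a function correlated with it goes back to Goldreich
and Levin~\cite{GL}; our version is closer to the gradient queries of Diakonikolas
et al.~\cite{DKKTZ}. Black-box amplification has also been used to identify optimal
tests for planted clique~\cite{NR}.

\section{Problem formulation}

Fix $k\ge1$ and $B\ge1$. The parameter $\theta$ belongs to a set
$\Theta_n\subset\{\theta\in\R^{d\times k}:\|\theta\|\le B\}$, where $\|\cdot\|$ is
the Euclidean or Frobenius norm. We observe $D=((x_i,y_i))_{i\le n}$, with
i.i.d.\ entries, where
\[
 z_i=\theta^\top x_i\in\R^k,\qquad y_i\mid x_i\sim p(y\mid z_i)\,\nu(dy).
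\]
Here $\nu$ is a probability measure on a closed set of real labels, and neither $p$
nor $\nu$ depends on $n$. The matrix $X\in\R^{n\times d}$ has rows $x_i^\top$.

\begin{assumption}[Proportional design]\label{as:design}
We have $d/n\to\gamma\in(0,\infty)$. The entries of $X$ are i.i.d.\ from a fixed law
with mean zero, variance one and finite fourth moment.
\end{assumption}

Features $\Sigma^{1/2}x_i$ with known $\Sigma\succ0$ reduce to this case on replacing
$\theta$ by $\Sigma^{1/2}\theta$. Squared distance then becomes prediction error,
and the spectrum of $\Sigma$ plays no role.

A \emph{decoy} is a pair $(x,y)$ in which $x$ is a fresh feature vector and
$y\sim\nu$ is independent of $x$. Decoys can be sampled without knowing $\theta$.

\begin{assumption}[Noisy labels]\label{as:noise}
The density $p$ is positive and continuous, and $\sup_zp(y\mid z)$ is locally
bounded in $y$. For a decoy, $\E\log^2p(y\mid\theta^\top x)$ is bounded uniformly in
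$n$ and $\theta$. If $z_i\sim\normal(0,I_k)$ for all $\theta\in\Theta_n$, continuity
is needed only $\nu\otimes\text{Lebesgue}$ almost everywhere.
\end{assumption}

\begin{assumption}[Informative labels]\label{as:score}
There is an $\R^k$-valued function $\psi$ such that $\E[x_1\psi(y_1)^\top]=\theta$
for all $n$ and $\theta\in\Theta_n$, with $\E\|\psi(y_1)\|^4$ uniformly bounded.
\end{assumption}

The assumptions hold for \emph{linear regression}, $y=X\theta+w$ with
$w\sim\normal(0,\sigma^2I_n)$ and $\sigma>0$: take $k=1$, $\nu=\normal(0,1)$ and
$\psi(y)=y$. For Gaussian features and $\theta^\top\theta=I_k$,
Assumption~\ref{as:score} holds whenever $S=\mathrm{Cov}(\E[z_1\mid y_1])$ is
invertible, with $\psi(y)=S^{-1}\E[z_1\mid y_1=y]$. This covers logistic and
multinomial logistic regression, and halfspaces with randomly flipped labels.

An \emph{estimator} $A$ is a sequence of measurable, possibly randomized, maps from
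data sets to the ball of radius $B$. Separate calls use independent randomness.
Writing $\hth=A(D)$, we set
\[
 e=\theta-\hth,\qquad R=e^\top e\in\R^{k\times k},\qquad
 \loss(A)=\|e\|^2,\qquad \risk(A)=\E\,\loss(A).
\]
The main case is an arbitrary deterministic sequence $\theta=\theta_n\in\Theta_n$.
At no extra cost we let $\theta$ be drawn from an arbitrary law on $\Theta_n$, over
which expectations then also average. The phrase ``every $\theta$'' covers both
cases.

A \emph{reduction} is a randomized algorithm that computes a new estimator using
polynomially many calls to $A$ and polynomially many other operations. These are
real arithmetic, evaluations of elementary functions and of $\psi$, and draws from
$\nu$ and from the law of the entries of $X$. A reduction does not depend on $A$, on
$\theta$, or on the law of $\theta$.

To measure memorization, let $\hth^{(i)}$ be the output of $A$ when sample $i$ is
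replaced by a decoy. The fitted value and the leave-one-out prediction at $x_i$ are
\[
 \hz_i=\hth^\top x_i,\qquad a_i=(\hth^{(i)})^\top x_i .
\]

\section{Main results}

\subsection{The memorization law}

A learner who has not seen sample $i$ predicts $a_i$, with an error whose covariance
should be close to $R$. If that error were Gaussian and truly unknown to the
learner, the best use of $y_i$ would be to move the prediction to $\M(a_i,y_i,R)$,
where
\[
 \M(a,y,R):=\frac{\E[Z\,p(y\mid Z)]}{\E[p(y\mid Z)]},\qquad Z\sim\normal(a,R).
\]
At a fixed $\theta$ this reasoning has no force, because the error is a
deterministic function of $x_i$ and $\hth^{(i)}$, and a black box may know a great
deal about it. The point of the next theorem is that whatever the fitted values
reveal about this error can be extracted and used to predict better.

\begin{theorem}\label{thm:law}
Let Assumptions~\ref{as:design}--\ref{as:score} hold. There is a reduction
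$A\mapsto A^+$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item (\textbf{never worse}) $\risk(A^+)\le\risk(A)+o(1)$, uniformly over all $A$ and
all $\theta$.
\item (\textbf{memorization law}) For every $A$ and $\theta$ such that
\begin{equation}\label{eq:nogain}
 \risk(A)-\risk(A^+)\to0,
\end{equation}
we have
\[
 \E\,\frac1n\sum_{i=1}^n\min\big\{1,\|\hz_i-\M(a_i,y_i,R)\|\big\}\to0 .
\]
\item (\textbf{memorization equals risk}) Under \eqref{eq:nogain},
$\E\,\frac1n\sum_{i=1}^n\ip{\hz_i-a_i}{\psi(y_i)}=\risk(A)+o(1)$.
\end{enumerate}
\end{theorem}

All our limit statements also hold along subsequences. Part (ii) therefore has a
uniform form: for each $\delta>0$ there is $c>0$ such that, for all large $n$, all
$A$ and all $\theta$, a violation of the law by $\delta$ implies
$\risk(A^+)\le\risk(A)-c$. Part (iii) shows in every model that the labels move the
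fitted values whenever the risk does not vanish. It is a prior-free relative of the
fingerprinting identities used in privacy~\cite{DSSUV}.

The order of quantifiers matters. Hodges' construction improves an estimator at any
one parameter chosen in advance. Here a single procedure improves $A$ simultaneously
at all parameters where the law fails. In particular, \eqref{eq:nogain} holds if $A$
is asymptotically optimal, for any prior, among all estimators or among
polynomial-time estimators.

\subsection{The cost of not fitting in linear regression}

In linear regression $R=\loss(A)$ is a scalar. Put
$\train(A)=\frac1n\|y-X\hth\|^2$ and $\test(A)=\sigma^2+R$. The law reads
\begin{equation}\label{eq:linear}
 y_i-\hz_i\approx\kappa\,(y_i-a_i),\qquad \kappa:=\frac{\sigma^2}{\sigma^2+R},
\end{equation}
so each fitted value puts weight $R/(\sigma^2+R)$ on its own label.

To state the cost of departing from this, let $\gamma>1$, and let $H$ be the
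Marchenko--Pastur limit of the spectrum of $XX^\top/d$. Its support is
$[\lambda_-,\lambda_+]$, with $\lambda_\pm=(1\pm\gamma^{-1/2})^2$. For $R\ge0$, let
$\tau=\tau(R)\ge0$ be the unique number for which the measure
\[
 \mu_R(ds):=\frac{\sigma^4}{\tau^2s+\sigma^2}\,H(ds)
 \quad\text{has total mass}\quad\frac{\sigma^4}{\sigma^2+R}.
\]
Define
\[
 \cost(T,R):=\sup_{\rho<1/\lambda_+}F(\rho;T,R),\qquad
 F(\rho;T,R):=\frac\rho\gamma\Big(T-\int\frac{\mu_R(ds)}{1-\rho s}\Big).
\]

\begin{theorem}\label{thm:reg}
Consider linear regression under Assumption~\ref{as:design}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item (\textbf{product law}) Under \eqref{eq:nogain},
$\train(A)\cdot\test(A)\to\sigma^4$ in probability.
\item (\textbf{cost of not fitting}) Let $\gamma>1$. For each $\delta>0$ there are a
reduction $A\mapsto A^\sharp$ and an $n_0$ such that, for all $n\ge n_0$, every $A$
and every $\theta$,
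\[
 \risk(A)-\risk(A^\sharp)\ \ge\
 \E\,\cost\big(\train(A),\loss(A^\sharp)\big)-\delta .
\]
\item (\textbf{linear growth})
$\cost(T,R)\ge(1+\sqrt\gamma)^{-2}\big(\sqrt T-\sigma^2/\sqrt{\sigma^2+R}\big)^2$.
\end{enumerate}
\end{theorem}

For $T\ge\sigma^4/(\sigma^2+R)$, the maximizing $\rho$ solves
$\int(1-\rho s)^{-2}\mu_R(ds)=T$, and
\[
 \cost(T,R)=\frac{\rho^2}\gamma\int
 \frac{\sigma^4s}{(1-\rho s)^2(\tau^2s+\sigma^2)}\,H(ds).
\]
After rescaling by $\tau$, this is the exact limiting cost in
\cite[Theorem~1]{CDK} for the prior $\normal(0,\tau^2I_d/d)$, whose limiting Bayes
risk is $R$. Since no reduction can beat the Bayes risk, the bound in (ii) is sharp
in this range (take $B$ large, so that truncation to the ball is negligible). The
Gaussian prior is thus a case in which not fitting is cheapest.

Call a class $\cH$ of estimators \emph{closed} if it is preserved by reductions.
Examples are the class of all estimators and the class of polynomial-time
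estimators.

\begin{corollary}\label{cor:class}
In the setting of Theorem~\ref{thm:reg}(ii), let $\cH$ be closed and let $\theta$
have any sequence of priors. Suppose that $\ell>0$ and that
$\PP(\loss(A')<\ell)\to0$ for every $A'\in\cH$. If $A\in\cH$ and
$\liminf_n\E\,\train(A)\ge T\ge\sigma^4/(\sigma^2+\ell)$, then
\[
 \liminf_n\risk(A)-\inf_{A'\in\cH}\liminf_n\risk(A')\ \ge\ \cost(T,\ell).
\]
The right side is at least $T/(4(1+\sqrt\gamma)^2)$ when $T\ge4\sigma^4/\ell$.
\end{corollary}

For example, take Gaussian features and $\theta$ uniform on $\{\pm d^{-1/2}\}^d$. A
fixed vector at squared distance $u$ from $\theta$ fits the data better than
$\theta$ with probability at most $(1+u/(4\sigma^2))^{-n/2}$. By a union bound, the
limiting Bayes risk is $o(\sigma^2)$ as $\sigma\to0$. The Bayes estimator therefore
has expected training error $(1-o(1))\sigma^2$ and does not memorize. But for large
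$\gamma$, no polynomial-time method is known to reach loss $1/2$, and first order
methods with a bounded number of steps cannot~\cite{CMW}. If this task is hard, then
every polynomial-time estimator with training error above $8\sigma^4$ is beaten by
another one, by a margin linear in its training error. Computational hardness alone
would then make memorization necessary.

\subsection{Linear classification}

Let the features be Gaussian, let $\theta$ be a unit vector, and let $y_i$ equal
$\mathrm{sign}(z_i)$ flipped with probability $\eta\in(0,1/2)$. The clean error of
$\hth=A(D)$ is $\err(A)=\angle(\theta,\hth)/\pi$, taken to be $1/2$ if $\hth=0$. Its
test error is $\eta+(1-2\eta)\err(A)$. Let $\train_{01}(A)$ be the fraction of $i$
with $y_i\hz_i\le0$.

Write $\phi$ and $\Phi$ for the standard normal density and c.d.f. Let $t_\eta>0$
solve $\eta t=(1-2\eta)(\phi(t)-t\Phi(-t))$, and set
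\[
 T_\eta(\epsilon):=2\int_{\beta t_\eta}^\infty
 \big[\eta+(1-2\eta)\Phi(-u/\beta)\big]\phi(u)\,du,\qquad\beta=\tan(\pi\epsilon).
\]
This extends continuously to $T_\eta(0)=\eta$ and $T_\eta(1/2)=0$.

\begin{theorem}\label{thm:class}
In this model, with $d/n\to\gamma\in(0,\infty)$, there is a reduction
$A\mapsto A^*$ such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item (\textbf{never worse}) $\E\,\err(A^*)\le\E\,\err(A)+o(1)$, uniformly over all
$A$ and $\theta$.
\item (\textbf{training error}) If $\E\,\err(A)-\E\,\err(A^*)\to0$, then for every
$\delta>0$,
\[
 \PP\big(\err(A)\le\tfrac12-\delta\ \text{ and }\
 |\train_{01}(A)-T_\eta(\err(A))|>\delta\big)\to0 .
\]
\item (\textbf{small noise}) For fixed $\epsilon\in(0,1/2)$, we have
$T_\eta(\epsilon)=\eta^{1/\cos^2(\pi\epsilon)+o(1)}$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

The true halfspace has training error $\eta$. A classifier with clean error
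$\epsilon$ that cannot be improved must instead reproduce all but a fraction
$\eta^{\tan^2(\pi\epsilon)+o(1)}$ of the \emph{wrong} labels.

\section{Proof of Theorem~\ref{thm:law}}

Throughout, $C$ is a constant depending only on the model, and $P_V$ is the
orthogonal projection onto a subspace $V\subset\R^d$. We use the bound
$\E\|X\|_\op^4=O(n^2)$ from Appendix~\ref{app:facts}.

\subsection{Reduction to a short list of directions}

We first show that one can correct an estimate along a few directions without
additional data. Consider a randomized routine that maps a data set to a pair
$(\hth,V)$, with $\|\hth\|\le B$ and $\dim V\le J_n$ for a fixed sequence
$J_n=o(\log n)$.

Its \emph{validated estimator} is defined as follows. Replace
$m=\lceil\log n\rceil$ samples of $D$, at uniformly random distinct positions, by
decoys, and call the result $D^\circ$. Let $\bar\theta$ be the average of
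$x_i\psi(y_i)^\top$ over the removed samples. Run the routine on $D^\circ$, and
return the projection of $\hth+P_V(\bar\theta-\hth)$ onto the ball of radius $B$.

\begin{lemma}\label{lem:valid}
The laws of $(\theta,D^\circ)$ and $(\theta,D)$ are at total variation distance
$o(1)$, and $\E\|P_V(\bar\theta-\theta)\|^2=o(1)$. The validated estimator has risk
at most
\[
 \E\|\theta-\hth\|^2-\E\|P_V(\theta-\hth)\|^2+o(1),
\]
where in this display the routine is run on $D$. The $o(1)$ terms are uniform over
routines and over $\theta$.
\end{lemma}

The second tool finds directions on which a function depends. Let
$f:\R^d\to[-1,1]$, and suppose that for any $x$ we can sample a variable in $[-1,1]$
with mean $f(x)$. The \emph{probes of order $b$} for $f$ are random vectors
$q_1,\dots,q_b$, built as follows. Assign each coordinate independently and
uniformly to one of $b$ blocks $S_1,\dots,S_b$, and draw a feature vector $x$. For
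each $l\le b$, draw vectors $x^1,\dots,x^d$ that agree with $x$ on
$S_1\cup\dots\cup S_{l-1}$ and have fresh independent entries elsewhere. With
independent evaluations $Y_s$ of mean $f(x^s)$, set
\[
 q_l=\frac1d\sum_{s=1}^dY_s\,x^s_{S_l}.
\]
Here $x_S$ is $x$ with its entries outside $S$ set to zero.

\begin{lemma}\label{lem:probe}
We have $\E\|q_l\|^2\le2$. For every $\zeta\in\R^d$, with $x$ a feature vector,
\[
 \Big|\E\big[f(x)\big(\exp(\ii\ip x\zeta)-\exp(-\|\zeta\|^2/2)\big)\big]\Big|
 \le\sum_{l=1}^b\E|\ip{q_l}\zeta|
 +C\Big(\frac{\|\zeta\|^2}{\sqrt b}+\|\zeta\|_4^2+\|\zeta\|_3^3\Big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

We can now define $A^+$. Compute $\hth$ and all the $\hth^{(i)}$, put
$\omega_i=(a_i,y_i,\hz_i)$, and choose $I\in[n]$ uniformly and independently. Let
$h_1,h_2,\dots$ enumerate the sines and cosines of rational linear forms on
$\R^{2k+1}$. Let $J=\lceil\log\log n\rceil$, and let $\Psi$ be the matrix with rows
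$\psi(y_i)^\top$. Let $V$ be the span of the following vectors.
\begin{enumerate}[label=(V\arabic*),leftmargin=3em]
\item\label{v:basic} The columns of $\hth$, $\hth^{(I)}$, $X^\top X\hth$ and
$X^\top\Psi$.
\item\label{v:coord} The coordinate vector indexing a row of
$\widetilde\theta-\hth$ of largest norm. Here $\widetilde\theta$ is the average of
the matrices $x_i\psi(y_i)^\top$ after their entries are clipped to
$[-n^{1/4},n^{1/4}]$.
\item\label{v:cal} The vectors $\frac1n\sum_ix_ih_j(\omega_i)$ for $j\le J$.
\item\label{v:probe} The probes of all orders $b\le J$ for the functions $f_j$,
$j\le J$, given by
\[
 f_j(x)=\E\,h_j\big((\hth^{(I)})^\top x,\;y,\;A(D[x,y])^\top x\big).
\]
Here $D[x,y]$ is $D$ with sample $I$ replaced by $(x,y)$, and the expectation is
only over $y\sim\nu$ and the randomness of this call to $A$.
\item\label{v:ridge} The columns of $X^\top(XX^\top/d+jI_n)^{-1}(\Psi-X\hth)$ for
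$j\le J$. These are used only for Theorem~\ref{thm:reg}.
\end{enumerate}
This takes $O(nJ^3)$ calls to $A$, and $\dim V=O(J^3)$. Let $A^+$ be the validated
estimator of the routine $D\mapsto(\hth,V)$. By Lemma~\ref{lem:valid},
\begin{equation}\label{eq:gain}
 \risk(A^+)\le\risk(A)-\Gamma(A)+o(1),\qquad\Gamma(A):=\E\|P_Ve\|^2 .
\end{equation}
This proves part (i), and shows that \eqref{eq:nogain} implies $\Gamma(A)\to0$.

\subsection{Main proof of Theorem~\ref{thm:law}}

Let $\cG$ be the $\sigma$-field generated by $\theta$, $I$, $\hth^{(I)}$ and the
samples other than sample $I$. Put $e'=\theta-\hth^{(I)}$. Call a statistic
$W=W(\theta,D,\hth)$ of fixed dimension \emph{stable} if it is tight and
$W-W'\to0$ in probability for some $\cG$-measurable $W'$. We prove the following
statement, which we also use for the other theorems.

\begin{proposition}\label{prop:limit}
Suppose that $\Gamma(A)\to0$. Then $\E\|e-e'\|^2\to0$, so $R$ is stable, and
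$\|\hz_I\|^2$ is uniformly integrable. Let $W$ be a stable statistic that includes
$R$. Every subsequence has a further subsequence along which
$(z_I,a_I,y_I,\hz_I,W)$ converges in law to a vector $(z,a,y,\hz,W)$ with
\[
 z\mid(a,W)\sim\normal(a,R),\qquad y\mid(z,a,W)\sim p(\cdot\mid z)\,\nu,\qquad
 \hz=\M(a,y,R).
\]
\end{proposition}

\paragraph{Part I: Stability.}
Let $\PP$ be the joint law of all the variables above. Let $\QQ$ be their law when
$y_I$ is instead drawn independently from $\nu$, so that sample $I$ is itself a
decoy. Then $d\PP/d\QQ=p(y_I\mid z_I)$. Under $\QQ$ the pair $(y_I,z_I)$ is tight,
and in any weak limit $(y,z)$ we have $y\sim\nu$ independent of $z$. Along such a
subsequence, Assumption~\ref{as:noise} shows that the likelihood ratio converges in
law to $p(y\mid z)$, which is positive and has mean one. Hence $\PP$ and $\QQ$ are
mutually contiguous (Lemma~\ref{lem:lecam}).

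By \ref{v:basic}, $|\ip e{e-e'}|\le2B\|P_Ve\|$. This tends to zero in probability
under $\PP$, and hence under $\QQ$. Under $\QQ$, the estimates $\hth$ and
$\hth^{(I)}$ are i.i.d.\ given $\theta$, $I$ and the other samples. So
$\ip{e'}{e'-e}\to0$ under $\QQ$ as well. Adding the two gives $\|e-e'\|^2\to0$ in
probability under $\QQ$, and hence under $\PP$. As this variable is bounded, its
mean tends to zero.

\paragraph{Part II: The error has no large coordinates.}
The entries of $x_i\psi(y_i)^\top$ have bounded second moments, so clipping changes
their means by $O(n^{-1/4})$. By Hoeffding's inequality and a union bound, the
largest row norm $\delta_n$ of $\widetilde\theta-\theta$ tends to zero in
probability. The row of $e$ selected in \ref{v:coord} has norm at most $\|P_Ve\|$.
Therefore every row of $e$ has norm at most $\|P_Ve\|+2\delta_n$. By Part I, the
largest row norm of $e'$ also tends to zero in probability.

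\paragraph{Part III: The fit to a decoy is independent of the error.}
Fix $j$, $b$ and $t\in\R^k$. Put $\zeta=e't$ and $\xi_I=z_I-a_I$, so that
$\ip t{\xi_I}=\ip{x_I}\zeta$. Both $\zeta$ and $f_j$ are $\cG$-measurable, and
$f_j(x_I)=\E_\QQ[h_j(\omega_I)\mid\cG,x_I]$.

For large $n$, each probe $q_l$ of order $b$ for $f_j$ lies in $V$, so
\[
 |\ip{q_l}\zeta|\le\|t\|\,\|q_l\|\,\big(\|P_Ve\|+\|e-e'\|\big).
\]
By Cauchy--Schwarz, $\E|\ip{q_l}\zeta|\to0$. The probes are built from $\cG$ and
fresh randomness, so this expectation is the same under $\PP$ and $\QQ$. By Part II,
the bounded variables $\|\zeta\|_3$ and $\|\zeta\|_4$ tend to zero in probability.
Apply Lemma~\ref{lem:probe} conditionally on $\cG$, let $n\to\infty$, and then let
$b\to\infty$. This gives
\[
 \E_\QQ\Big|\E_\QQ\big[h_j(\omega_I)\big(\exp(\ii\ip t{\xi_I})
 -\exp(-\|e't\|^2/2)\big)\,\big|\,\cG\big]\Big|\to0 .
\]
Since $W$ is stable, under $\QQ$ as well by contiguity, every bounded continuous
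$\chi$ satisfies
\begin{equation}\label{eq:indep}
 \E_\QQ\big[\chi(W)h_j(\omega_I)\big(\exp(\ii\ip t{\xi_I})
 -\exp(-t^\top Rt/2)\big)\big]\to0 .
\end{equation}

Under $\PP$, the variables $z_I$ and $a_I$ are bounded in $L^4$, and
$\E\|\hz_I\|^2\le B^2\E\|X\|_\op^2/n\le C$. By contiguity, $(\xi_I,\omega_I,W)$ is
tight under $\QQ$. Pass to a subsequence along which it has a limit law
$\QQ_\infty$. The functions $h_j$ determine finite signed measures. So
\eqref{eq:indep} says that, under $\QQ_\infty$, the variable $z=a+\xi$ has law
$\normal(a,R)$ given $(\omega,W)$. Also $y\sim\nu$ is independent of $(z,a,W)$,
because under $\QQ$ the label $y_I$ is independent of $(x_I,\cG)$.

\paragraph{Part IV: Restoring the true label.}
By Lemma~\ref{lem:lecam}, the same vector converges under $\PP$ to the law
$\PP_\infty$ with density $p(y\mid z)$ relative to $\QQ_\infty$. This gives the
first two relations in the proposition. By Bayes' rule, it also gives
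\begin{equation}\label{eq:bayes}
 \E_{\PP_\infty}[z\mid\omega,W]=\M(a,y,R).
\end{equation}
Note that $\omega$ includes $\hz$, while the right side does not involve $\hz$.

On the other hand, averaging over $I$ and using \ref{v:cal},
\[
 \big\|\E[\chi(W)h_j(\omega_I)(z_I-\hz_I)]\big\|
 =\Big\|\E\Big[\chi(W)\,e^\top\frac1n\sum_ix_ih_j(\omega_i)\Big]\Big\|
 \le\|\chi\|_\infty\,\E\frac{\|P_Ve\|\|X\|_\op}{\sqrt n}\to0 .
\]
Since $z_I-\hz_I$ is bounded in $L^2$, we may pass to the limit and obtain
$\E_{\PP_\infty}[z\mid\omega,W]=\hz$. Comparing with \eqref{eq:bayes} gives
$\hz=\M(a,y,R)$.

For uniform integrability, \ref{v:basic} gives
\[
 |\E\ip{z_I-\hz_I}{\hz_I}|=\frac1n|\E\ip e{X^\top X\hth}|
 \le\frac Bn\,\E\big[\|P_Ve\|\|X\|_\op^2\big]\to0 .
\]
The variable $\ip{z_I}{\hz_I}$ is bounded in $L^{4/3}$. Along our subsequence,
therefore,
$\E\|\hz_I\|^2\to\E_{\PP_\infty}\ip z\hz=\E_{\PP_\infty}\|\hz\|^2$. Together with
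convergence in law, this gives uniform integrability of $\|\hz_I\|^2$ along that
subsequence. The initial subsequence was arbitrary, so
Proposition~\ref{prop:limit} follows.

\paragraph{Part V: Conclusion.}
Take $W=R$. Under $\QQ_\infty$, the pair $(y,z)$ is almost surely a continuity point
of $p$, and $z\sim\normal(a,R)$ given $(a,y,R)$. Write $Z=a+R^{1/2}Z_0$, with $Z_0$
standard normal, in the definition of $\M$. Fubini's theorem and dominated
convergence show that $\M$ is continuous at $\QQ_\infty$-almost every $(a,y,R)$, and
hence at $\PP_\infty$-almost every one. So $\hz_I-\M(a_I,y_I,R)\to0$ in probability,
which is part (ii).

For part (iii), \ref{v:basic} gives
$\E\ip{z_I-\hz_I}{\psi(y_I)}=\frac1n\E\ip e{X^\top\Psi}\to0$ and $\E\ip e\hth\to0$.
Conditioning on $\cG$ and using Assumption~\ref{as:score} and Part I,
\[
 \E\ip{z_I-a_I}{\psi(y_I)}=\E\ip{e'}\theta=\E\|e\|^2+\E\ip e\hth+o(1)=\risk(A)+o(1).
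\]
Subtracting the first limit from this identity completes the proof.\qed

\section{Discussion}

In the models considered here, a learner that cannot be improved memorizes in
proportion to the error it has left. A strong prior reduces memorization only to the
extent that the learner can use it to reduce that error. This has a direct
consequence for privacy. By Proposition~\ref{prop:limit}, such a learner in linear
regression has training residuals with limiting law $\normal(0,\sigma^4/\test)$,
while its residuals on new samples have limiting law $\normal(0,\test)$. When
$\sigma^2\ll R$, one residual nearly reveals whether a sample was used in training.

The restriction $d=O(n)$ cannot simply be dropped. For Gaussian features with
$d/n\to\infty$, adding $X^\top(XX^\top)^{-1}v$ to an estimate moves its fitted values
by $v$, at vanishing cost if $\|v\|^2=O(n)$. Other restrictions may be removable. Our
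reductions need to sample the features and use their independence, and
Assumption~\ref{as:score} excludes symmetric models such as phase retrieval. We give
no rates of convergence, and the exponent in the running time of $A^\sharp$ depends
on $\delta$. For classification we identify the training error of a classifier that
cannot be improved, but not the exact cost of departing from it.

\appendix

\section{Random matrices and contiguity}\label{app:facts}

We use the following standard results.

\begin{lemma}[{\cite[Chapters 3 and 5]{BS}}]\label{lem:mp}
Let Assumption~\ref{as:design} hold and put $K=XX^\top/d$. In probability,
$\|K\|_\op\to\lambda_+$ and the spectral distribution of $K$ converges to the
Marchenko--Pastur law $H$. For $\lambda>0$, each fixed diagonal entry of
$(K+\lambda I_n)^{-1}$ converges in probability to
$g=g(\lambda):=\int(s+\lambda)^{-1}H(ds)$, and
\begin{equation}\label{eq:mp}
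 \lambda=\frac1g-\frac\gamma{\gamma+g}.
\end{equation}
\end{lemma}

For a matrix with i.i.d.\ centered entries, Seginer~\cite{Seginer} bounds
$\E\|X\|_\op^4$ by a constant times the sum of the fourth moments of the largest row
norm and the largest column norm. Now
$\E\max_i\|x_i\|^4\le2d^2+2n\,\mathrm{Var}(\|x_1\|^2)=O(n^2)$, and likewise for
columns. Hence $\E\|X\|_\op^4=O(n^2)$.

\begin{lemma}[Le Cam; {\cite[Lemma 6.4 and Theorem 6.6]{vdV}}]\label{lem:lecam}
Suppose that $\PP_n\ll\QQ_n$ and that $(U_n,d\PP_n/d\QQ_n)$ converges in law under
$\QQ_n$ to $(U,L)$, where $L>0$ and $\E L=1$. Then $\PP_n$ and $\QQ_n$ are mutually
contiguous, and under $\PP_n$ the law of $U_n$ converges to
$\E[L\,\mathbf 1\{U\in\cdot\}]$.
\end{lemma}

\section{Proofs of the lemmas for Theorem~\ref{thm:law}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:valid}}

Condition on $\theta$. The density of a decoy relative to a true sample is
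$L=1/p(y\mid\theta^\top x)$. Replacing a uniformly random one of $N\ge n/2$ true
samples by a decoy gives a law with density $\frac1N\sum_iL_i$ relative to the
original law. We split $L$ at $\sqrt n$. For a true sample,
$\E[L^2\mathbf 1\{L\le\sqrt n\}]\le\sqrt n$. Moreover
$\E[L\mathbf 1\{L>\sqrt n\}]$ is the probability that a decoy has $L>\sqrt n$, which
is at most $C/\log^2n$ by Assumption~\ref{as:noise}. Therefore
\[
 \E\Big|\frac1N\sum_iL_i-1\Big|\le\Big(\frac{\sqrt n}N\Big)^{1/2}+\frac{2C}{\log^2n}.
\]
Insert the $m$ decoys one at a time, conditioning on the positions of the earlier
ones. The total variation distance is at most $m$ times this bound, which is $o(1)$.

Given $\theta$, the removed samples are i.i.d.\ true samples, independent of
$D^\circ$. For a unit vector $v$, Cauchy--Schwarz gives
$\E\|\ip v{x_1}\psi(y_1)\|^2\le C$. Summing over an orthonormal basis of $V$ gives
$\E\|P_V(\bar\theta-\theta)\|^2\le CJ_n/m\to0$. Before the final projection, which
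can only reduce it, the loss equals
\[
 \|\theta-\hth\|^2-\|P_V(\theta-\hth)\|^2+\|P_V(\bar\theta-\theta)\|^2 .
\]
The first two terms are bounded, so running the routine on $D$ in place of $D^\circ$
changes their expectation by $o(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:probe}}

Condition on the partition, and write $x_{<l}$ and $x_{\le l}$ for the entries of
$x$ in the first $l-1$ and $l$ blocks. The conditional mean of $q_l$ given $x_{<l}$
is $\bar q_l=\E[f(x)x_{S_l}\mid x_{<l}]$. Bessel's inequality gives
$\|\bar q_l\|\le1$, and $\E\|q_l-\bar q_l\|^2\le|S_l|/d\le1$. This proves the first
claim.

Let $\Delta_l=\E[f\mid x_{\le l}]-\E[f\mid x_{<l}]$, so that
$f-\E f=\sum_l\Delta_l$ and $\sum_l\E\Delta_l^2\le1$. Put $U_l=\ip{x_{S_l}}\zeta$.
Given the entries outside $S_l$, the variable $\Delta_l$ has mean zero and
$\Delta_lU_l$ has mean $\ip{\bar q_l}\zeta$. Using
$|\exp(\ii u)-1-\ii u|\le u^2/2$, we obtain
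\[
 \big|\E[\Delta_l\exp(\ii\ip x\zeta)]\big|
 \le\E|\ip{\bar q_l}\zeta|+\tfrac12\E[|\Delta_l|U_l^2].
\]
By Jensen's inequality, the first term is at most $\E|\ip{q_l}\zeta|$. Since
$\E U_l^4\le C\|\zeta_{S_l}\|^4$, Cauchy--Schwarz bounds the sum over $l$ of the
second terms by $C(\sum_l\|\zeta_{S_l}\|^4)^{1/2}$. Two distinct coordinates share a
block with probability $1/b$, so averaging over the partition gives
$\E\sum_l\|\zeta_{S_l}\|^4\le\|\zeta\|_4^4+\|\zeta\|^4/b$. This bounds
$|\E[(f-\E f)\exp(\ii\ip x\zeta)]|$. Finally, replacing the entries of $x$ by
Gaussian variables one at a time gives
$|\E\exp(\ii\ip x\zeta)-\exp(-\|\zeta\|^2/2)|\le C\|\zeta\|_3^3$. Adding the two
bounds proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:reg}}

Let $r=y-X\hth=Xe+w$. We first find how the residual is distributed over the
eigenvectors of $K$.

\begin{lemma}\label{lem:spec}
Suppose that $\Gamma(A)\to0$. For each integer $\lambda\ge1$, with
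$G=(K+\lambda I_n)^{-1}$ and $g=g(\lambda)$,
\begin{equation}\label{eq:spec}
 \frac1nr^\top Gr-\frac{\kappa\sigma^2g(\gamma+g)}{\gamma+\kappa g}\to0
 \quad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
Let $v=Gw$, let $b=X^\top v/d=(X^\top X+d\lambda I_d)^{-1}X^\top w$ be the ridge fit
to the noise, and put $\alpha=\ip eb$. By \ref{v:ridge},
$\frac1n(r-w)^\top Gr=\frac1n\ip e{X^\top Gr}\to0$ in probability. Since $w$ is
independent of $X$, we have $\frac1nw^\top Gw\to\sigma^2g$ in $L^1$. Hence, with an
error tending to zero in $L^1$,
\begin{equation}\label{eq:first}
 \tfrac1nr^\top Gw=\sigma^2g+\gamma\alpha+o(1).
\end{equation}

We compute the same quantity a second way. Let $b'$ be the ridge fit to the noise
with sample $I$ omitted, which is $\cG$-measurable. Block inversion and the normal
equations give
\[
 v_I=G_{II}\big(w_I-\ip{x_I}{b'}\big),\qquad\|b-b'\|\le\|x_I\|\,|v_I|/d .
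\]
Also $\|v\|\le\|w\|$, $G_{II}\le1$, and $\|b\|,\|b'\|\le\|w\|/\sqrt d$. Thus
$\|b-b'\|\to0$ in probability. If primes denote quantities computed from $e'$ and
$b'$, then $(R,\alpha)-(R',\alpha')\to0$ in probability.

Let $u=y_I-a_I=\ip{x_I}{e'}+w_I$, which is bounded in $L^4$. In this model
$\M(a,y,R)=y-\kappa(y-a)$. So Proposition~\ref{prop:limit}, including its uniform
integrability, gives $r_I-\kappa'u\to0$ in $L^2$. For bounded continuous $\chi$,
these bounds and $G_{II}\to g$ yield
\begin{align*}
 \E\big[\chi(R,\alpha)\tfrac1nr^\top Gw\big]=\E[\chi(R,\alpha)r_Iv_I]
 &=\E\big[\chi(R',\alpha')\,\kappa'g\,u\,(w_I-\ip{x_I}{b'})\big]+o(1)\\
 &=\E\big[\chi(R,\alpha)\,\kappa g\,(\sigma^2-\alpha)\big]+o(1).
\end{align*}
The last step uses $\E[u(w_I-\ip{x_I}{b'})\mid\cG]=\sigma^2-\alpha'$.

Let $Z=\sigma^2g+\gamma\alpha-\kappa g(\sigma^2-\alpha)$, a continuous function of
$(R,\alpha)$. Comparison with \eqref{eq:first} shows that $\E[\chi Z]\to0$. Taking
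$\chi$ to be $Z$ clipped to $[-1,1]$ gives $Z\to0$ in probability. That is,
$\alpha+(1-\kappa)\sigma^2g/(\gamma+\kappa g)\to0$. Substituting in
\eqref{eq:first} proves the lemma.
\end{proof}

\paragraph{Part I: The product law.}
We have $|\frac\lambda nr^\top Gr-\train(A)|\le\train(A)\|K\|_\op/\lambda$, and
$\train(A)\|K\|_\op$ is tight. Multiply \eqref{eq:spec} by $\lambda$, and let
$\lambda\to\infty$ after $n\to\infty$. Since $\lambda g\to1$ and $g\to0$, we obtain
$\train(A)-\kappa\sigma^2\to0$ in probability. This is (i).

\paragraph{Part II: The cost near an estimator that cannot be improved.}
From now on $\gamma>1$. We claim that the fraction in \eqref{eq:spec} equals
$\int(s+\lambda)^{-1}\mu_R(ds)$. This is clear for $R=0$. For $R>0$, put
$\lambda_0=\sigma^2/\tau^2$ and $g_0=g(\lambda_0)$. The definition of $\tau$ says
that $\kappa=\lambda_0g_0$, and \eqref{eq:mp} gives
\[
 \lambda_0-\lambda=(g-g_0)\,\frac{\gamma/g_0+\lambda_0g}{g(\gamma+g)} .
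\]
By partial fractions (and continuity when $\lambda=\lambda_0$),
\[
 \int\frac{\mu_R(ds)}{s+\lambda}=\sigma^2\lambda_0\frac{g-g_0}{\lambda_0-\lambda}
 =\frac{\kappa\sigma^2g(\gamma+g)}{\gamma+\kappa g},
\]
as claimed.

The functions $(s+\lambda)^{-1}$, $\lambda=1,2,\dots$, have dense span in $C[0,L]$
for every $L$. Indeed, a signed measure annihilating them has a Stieltjes transform
that is analytic at infinity and has zeros accumulating there. Given
$\rho<1/\lambda_+$, choose $L>\lambda_+$ with $\rho L<1$. Lemmas~\ref{lem:mp}
and~\ref{lem:spec} then show that $\Gamma(A)\to0$ implies
\begin{equation}\label{eq:rho}
 \frac1nr^\top(I_n-\rho K)^{-1}r-\int\frac{\mu_R(ds)}{1-\rho s}\to0
 \quad\text{in probability.}
\end{equation}

For a vector $\vartheta$ write $T(\vartheta)=\frac1n\|y-X\vartheta\|^2$, and define
\[
 \defect(A)=\E\sup_{\|\vartheta\|\le B}
 \big[\cost(T(\vartheta),R)-\|\vartheta-\hth\|^2\big]_+ .
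\]
We show that $\Gamma(A)\to0$ implies $\defect(A)\to0$. If $I_n-\rho K\succ0$, the
minimum over $\Delta$ of $\|\Delta\|^2-\frac\rho d\|r-X\Delta\|^2$ is
$-\frac\rho dr^\top(I_n-\rho K)^{-1}r$. This is the Lagrangian bound used
in~\cite{CDK}. By \eqref{eq:rho}, for each fixed $\rho<1/\lambda_+$,
\begin{equation}\label{eq:dual}
 \|\vartheta-\hth\|^2\ge F(\rho;T(\vartheta),R)-o_{\PP}(1),
 \quad\text{uniformly over }\|\vartheta\|\le B .
\end{equation}
Here we used $T(\vartheta)\le(\|w\|+2B\|X\|_\op)^2/n$. This upper bound is bounded
in $L^2$, and is at most a constant $T_{\max}$ with probability tending to one.

Next, $\gamma\,\partial_\rho F=T-\int(1-\rho s)^{-2}\mu_R(ds)$. This is at most $T$,
is at least $-\sigma^2/(\rho\lambda_-)^2$ for $\rho<0$, and is bounded on compact
subsets of $(-\infty,1/\lambda_+)$, uniformly in $R$ and $T\le T_{\max}$. So the
supremum defining $\cost$ is approximated to any accuracy by a maximum over finitely
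many $\rho$, uniformly in $R$ and $T\le T_{\max}$. By \eqref{eq:dual}, the variable
in the definition of $\defect(A)$ tends to zero in probability. It is bounded in
$L^2$, because
\[
 0\le\cost(T,R)\le\frac T{\gamma\lambda_+}+\frac{\sigma^2}{\gamma\lambda_-}.
\]
Hence $\defect(A)\to0$. The same bound shows that $\defect(A)\le C$ for every $A$.

It follows that for each $\delta>0$ there is $c>0$ such that, for all large $n$, all
$A$ and all $\theta$, the inequality $\Gamma(A)\le c$ implies
$\defect(A)\le\delta/2$. Otherwise a subsequence of counterexamples would contradict
what we have just proved. Consequently
\begin{equation}\label{eq:modulus}
 \defect(A)\le\delta/2+C\,\Gamma(A)/c .
\end{equation}

\paragraph{Part III: Iteration.}
Let $A_0=A$. Given $A_t$, let $(\hth_t,V_t)$ be the output of the routine
\ref{v:basic}--\ref{v:ridge} for $A_t$. Let $V_t'$ be the span of $V_t$ and the
output $\vartheta=A(D)$ of a separate call to $A$. Define $A_{t+1}$ to be the
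validated estimator of $(\hth_t,V_t')$, and put
$\Gamma_t=\E\|P_{V_t'}(\theta-\hth_t)\|^2\ge\Gamma(A_t)$. For fixed $N$, summing the
bounds of Lemma~\ref{lem:valid} gives $\sum_{t<N}\Gamma_t\le4B^2+o(1)\le5B^2$ for
large $n$.

Since $\vartheta-\hth_t\in V_t'$, expanding $\|\theta-\vartheta\|^2$ around $\hth_t$
gives
\begin{align*}
 \risk(A)-\risk(A_t)&\ge\E\|\vartheta-\hth_t\|^2-4B\sqrt{\Gamma_t}\\
 &\ge\E\,\cost\big(\train(A),\loss(A_t)\big)-\defect(A_t)-4B\sqrt{\Gamma_t}.
\end{align*}
Let $A^\sharp$ run $A_t$ for a uniformly random $t\in\{0,\dots,N-1\}$. As $N$ is
fixed, this is a reduction. By \eqref{eq:modulus}, the average of the two error
terms is at most $\delta/2+5CB^2/(cN)+4B\sqrt{5B^2/N}$. Choosing $N$ large proves
(ii).

\paragraph{Part IV: Linear growth and the corollary.}
Let $T_0=\sigma^4/(\sigma^2+R)$. For either sign of $\rho$, the function
$s\mapsto\rho/(1-\rho s)$ is nondecreasing. So
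$F(\rho;T,R)\ge\frac\rho\gamma(T-T_0/(1-\rho\lambda_+))$. Choosing
$1-\rho\lambda_+=\sqrt{T_0/T}$, or letting $\rho\to-\infty$ if $T=0$, gives the lower
bound $(\sqrt T-\sqrt{T_0})^2/(\gamma\lambda_+)$. This is (iii).

For Corollary~\ref{cor:class}, fix $\rho\in[0,1/\lambda_+)$. Then $F(\rho;T,R)$ is
$\rho T/\gamma$ plus a bounded nondecreasing function of $R$. Since
$A^\sharp\in\cH$, its loss is at least $\ell$ with probability tending to one. So
(ii) gives
\[
 \liminf_n\risk(A)\ge\liminf_n\risk(A^\sharp)+F(\rho;T,\ell)-\delta .
\]
When $T\ge\sigma^4/(\sigma^2+\ell)$, the concave function $F(\cdot\,;T,\ell)$ has a
nonnegative derivative at zero, so its supremum over $\rho\ge0$ is $\cost(T,\ell)$.
As $\delta$ was arbitrary, the corollary follows. Its last sentence follows from
(iii).\qed

\section{Proof of Theorem~\ref{thm:class}}

Assumptions~\ref{as:noise} and~\ref{as:score} hold with $\nu$ uniform on
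$\{\pm1\}$ and $\psi(y)=y\sqrt{\pi/2}/(1-2\eta)$. Classification error ignores the
length of an estimate, so we first choose that length. Let $A_1$ be the validated
estimator of the routine $D\mapsto(0,\mathrm{span}\,A(D))$, and let
$A^*=(A_1)^+$.

\paragraph{Part I: From angles to squared loss.}
For a subspace $U$ and $v\in U$, we have
$|\cos\angle(\theta,v)-\|P_U\theta\||\le2\|v-P_U\theta\|$. If a routine's estimate
lies in its subspace $U$, the validated estimator is a positive multiple of
$P_U\bar\theta$. By Lemma~\ref{lem:valid}, it equals $P_U\theta+o_\PP(1)$ and has
clean error $\frac1\pi\arccos\|P_U\theta\|+o_\PP(1)$, uniformly over routines and
$\theta$.

Applied to $A_1$, this gives $\E\,\err(A_1)\le\E\,\err(A)+o(1)$. From now on let
$\hth$, $e$, $R$ and $V$ refer to $A_1$. The same observation gives
\begin{equation}\label{eq:scale}
 \ip\hth e=o_\PP(1),\qquad\|\hth\|^2=1-R+o_\PP(1),\qquad
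 \err(A_1)=\tfrac1\pi\arccos\min\{1,\|\hth\|\}+o_\PP(1).
\end{equation}
Since $\hth\in V$, we have $\|P_V\theta\|^2=\|\hth\|^2+\|P_Ve\|^2+o_\PP(1)$. Also
$\E\,\err(A^*)=\frac1\pi\E\arccos\|P_V\theta\|+o(1)$. For $0\le u\le v\le1$ we have
$\arccos u-\arccos v\ge(v^2-u^2)/2$. Therefore
\[
 \E\,\err(A^*)\le\E\,\err(A_1)-\frac{\Gamma(A_1)}{2\pi}+o(1).
\]
This proves (i), and shows that the hypothesis of (ii) implies $\Gamma(A_1)\to0$.

\paragraph{Part II: The limiting margins.}
For $R\in[0,1]$, let $\Lambda_R$ be the law of $y\,\M(a,y,R)$ when
$a\sim\normal(0,1-R)$, $z\mid a\sim\normal(a,R)$, and $y$ is the noisy label of $z$.
For $R>0$, Gaussian integration gives
\[
 y\,\M(a,y,R)=\sqrt R\;
 \frac{\eta s+(1-2\eta)(s\Phi(s)+\phi(s))}{\eta+(1-2\eta)\Phi(s)},
 \qquad s=\frac{ya}{\sqrt R}.
\]
The numerator is strictly increasing and vanishes at $s=-t_\eta$. For $0<R<1$, put
$\beta=\sqrt{R/(1-R)}$. Then $u=-ya/\sqrt{1-R}=-\beta s$ has density
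$2\phi(u)[\eta+(1-2\eta)\Phi(-u/\beta)]$. Hence
\[
 \Lambda_R((-\infty,0])=T_\eta(\epsilon)\quad\text{when}\quad
 \cos(\pi\epsilon)=\sqrt{1-R}.
\]
This also holds at $R=0$, where $\M=z$, and at $R=1$, where the margin is a positive
constant. The formulae show that $\Lambda_R$ is weakly continuous on $[0,1]$ and has
no atom at zero.

\paragraph{Part III: Convergence of the training error.}
For bounded Lipschitz $f$, let $W_f=\frac1n\sum_if(y_i\hz_i)$. It differs from the
$\cG$-measurable variable $\frac1n\sum_{i\ne I}f(y_i\ip{x_i}{\hth^{(I)}})$ by
$O(\|X\|_\op\|e-e'\|/\sqrt n+1/n)$, so it is stable. Apply
Proposition~\ref{prop:limit} with $W=(R,W_f)$. Given $\cG$, we have
$a_I\sim\normal(0,\|\hth^{(I)}\|^2)$. By \eqref{eq:scale}, any limit has $R\le1$ and
$a\mid W\sim\normal(0,1-R)$, so $y\hz$ has law $\Lambda_R$ given $W$.

Averaging over $I$ gives $\E[\chi(W)W_f]=\E[\chi(W)f(y_I\hz_I)]$ for bounded
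continuous $\chi$. Thus $W_f=\int f\,d\Lambda_R$ almost surely in every limit, and
$W_f-\int f\,d\Lambda_{\min\{R,1\}}\to0$ in probability. Now bound the indicator of
$(-\infty,0]$ above and below by Lipschitz functions. By Dini's theorem, the gap
between their integrals can be made small uniformly over $R\in[0,1]$. With
\eqref{eq:scale}, this gives
\[
 \train_{01}(A_1)-T_\eta(\err(A_1))\to0\quad\text{in probability.}
\]

It remains to return to $A$. The vector $A_1(D)$ is a scalar multiple of
$A(D^\circ)$. By Lemma~\ref{lem:valid}, the probability that $A(D^\circ)$ has clean
error at most $1/2-\delta$ while this scalar is not positive tends to zero. When the
scalar is positive, the two vectors define the same classifier, whose training
errors on $D$ and on $D^\circ$ differ by at most $m/n$. Finally, $(\theta,D^\circ)$
and $(\theta,D)$ are at total variation distance $o(1)$. This proves (ii).

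\paragraph{Part IV: Small noise.}
As $\eta\to0$, we have $t_\eta\to\infty$. Since
$\phi(t)-t\Phi(-t)\sim\phi(t)/t^2$, it follows that
$\phi(t_\eta)\sim\eta t_\eta^3$, $t_\eta^2\sim2\log(1/\eta)$ and
$\Phi(-t_\eta)\sim\eta t_\eta^2$. On the range $u\ge\beta t_\eta$, the bracket in
the definition of $T_\eta$ therefore lies between $\eta$ and
$\eta(1+O(t_\eta^2))$. Also $\Phi(-\beta t_\eta)=\eta^{\beta^2+o(1)}$. Hence
$T_\eta(\epsilon)=\eta^{1+\beta^2+o(1)}$, and $1+\beta^2=1/\cos^2(\pi\epsilon)$.\qed

\end{document}
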